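\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\hmid}{h_{\mathrm{mid}}}

\title{The Price of Natural Order:\\ Communication Lower Bounds for Exact Linear DFT Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parallel FFT whose input and output are both stored in natural order, one contiguous block per processor, traditionally performs three global transposes. One exchange is enough if the ownership may be chosen to suit the factorization, as in the PACO algorithm of Guo, Gao, and Tang, or if the result may be approximate. We ask whether an exact in-order transform needs the other two.

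We consider exact linear algorithms, in which processors have unlimited local resources and send arbitrary linear combinations of what they hold. For one length-$N$ transform on $p\le\sqrt N$ processors, as $p\to\infty$, we prove that the BSP communication cost in units of $N/p$ is at least
\begin{itemize}
\item $4-o(1)$ with two rounds;
\item $3-o(1)$ with any number of rounds, provided that data kept locally through the first and last exchanges are counted, as they are in a transpose;
\item $4-o(1)$ under the same proviso, for complex transforms of prime length; and
\item $2-o(1)$ with any number of rounds and no proviso.
\end{itemize}
The first three constants are optimal: $3$ is attained when $p^2\mid N$, and $4$ is attained over $\C$ when $p=o(\sqrt N)$. The main tool is an uncertainty principle for the rank of the Fourier matrix between subspaces that processors can define locally.
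\end{abstract}

\section{Introduction}

The running time of a large distributed discrete Fourier transform (DFT) is often dominated by its all-to-all exchanges. Their number depends on where the data must begin and end. If $p^2\mid N$, one exchange suffices under cyclic ownership~\cite{IB,KB}. Guo, Gao, and Tang~\cite{PACO} recently combined a one-exchange organization with cache-oblivious local computation. Their algorithm, PACO, reads column slabs and returns factor-swapped slabs. They note that restoring the input ownership may cost a further exchange, and that their volume bound applies only to the permutation PACO performs.

The most natural interface is more expensive. When input and output are both stored in contiguous blocks, the six-step FFT uses three transposes~\cite{Bailey,VanLoan}. Edelman, McCorquodale, and Toledo~\cite{EMT} reduced three to essentially one by giving up exactness, and Tang et al.~\cite{SOI} did so by oversampling. The former proposed that such methods may outperform every exact parallel FFT, by as much as a factor of three.

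That proposal needs a lower bound for exact algorithms, and to our knowledge none separates the in-order problem from the one-exchange problems. Bounds for the Cooley--Tukey graph~\cite{BSS,SS} do not cover other algorithms. Algorithm-independent information-flow bounds, surveyed in~\cite{BSS}, give $\Omega(N/p)$, which one exchange already meets. The question also matters over finite fields, where approximation is unavailable.

\paragraph{Problem setting.}
Each of $p\le\sqrt N$ processors owns a contiguous block of about $N/p$ inputs and must produce the corresponding block of outputs exactly. A message may contain any linear combination of the sender's data. Recomputation, oversampling, coding, and nonuniform traffic are all allowed. We call an algorithm \emph{bracketed} if it begins and ends with a transpose in the following weak sense: whatever a processor keeps through the first or last exchange is counted as a message to itself. The rounds in between are unrestricted.

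Our approach is to switch off most of an algorithm. If the algorithm is cheap, a few linear conditions on each input block silence many of its messages. A few conditions on each output block make most of the others irrelevant. The DFT would then have small rank between two large subspaces that are direct sums over the blocks. We show that contiguous blocks admit no such subspaces.

\paragraph{Contributions.}
All lower bounds concern exact linear algorithms, and $o(1)$ refers to $p\to\infty$.
\begin{itemize}
\item Two rounds cost at least $(4-o(1))N/p$. Thus two transposes do not suffice, even if each is enlarged by a fixed factor below two. A blocked form of Bluestein's algorithm attains the bound over $\C$ when $p=o(\sqrt N)$.
\item Bracketed algorithms cost at least $(3-o(1))N/p$ in any number of rounds. The six-step FFT is therefore asymptotically optimal in this class when $p^2\mid N$. For complex transforms of prime length, the bound rises to $(4-o(1))N/p$.
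\item Without bracketing, the cost is at least $(2-o(1))N/p$ in any number of rounds. The same argument shows that restoring PACO's input ownership asymptotically doubles its volume for sufficiently wide input matrices.
\end{itemize}
We do not determine the optimal constant for unbracketed algorithms with three or more rounds.

\section{Model and Main Result}\label{sec:model}

Let $[m]=\{0,\dots,m-1\}$. Let $\F$ be a field containing an element $\omega$ of multiplicative order exactly $N$; in particular, $N\ne0$ in $\F$. We study
\[
y=\Omega_Nx,\qquad (\Omega_N)_{k,j}=\omega^{kj},\qquad j,k\in[N].
\]
This includes the complex DFT and number-theoretic transforms. An \emph{item} is one element of $\F$.

\paragraph{Problem and ownership contract.}
Assume $2\le p\le\sqrt N$, and put $n=\lceil N/p\rceil$. In the \emph{in-order} problem, processor $q\in[p]$ owns the inputs and outputs indexed by
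\[
I_q=\{j\in[N]:\lfloor j/n\rfloor=q\}.
\]
Since $0\le pn-N<p\le n$, every block except possibly the last has size $n$. For $S\subseteq[p]$, write $\bar S=[p]\setminus S$ and $I_S=\bigcup_{q\in S}I_q$. Then
\begin{equation}\label{eq:size}
|I_S|\ge(|S|-1)n.
\end{equation}

\paragraph{Machine and execution model.}
A \emph{linear algorithm} runs in $R$ bulk-synchronous (BSP) rounds with a fixed message pattern. Each item sent is a fixed $\F$-linear combination of the sender's inputs and the items it received in earlier rounds. Each output is such a combination of its owner's inputs and received items. Local work and memory are free.

Let $h_r$ be the least integer such that every processor sends at most $h_r$ items and receives at most $h_r$ items in round $r$. The \emph{cost} is
\[
H=h_1+\dots+h_R.
\]
The total number $\mu$ of items sent between distinct processors satisfies $\mu\le pH$.

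An algorithm is \emph{bracketed} if, in rounds $1$ and $R$, a processor keeps only the items addressed to it in that round. It may address items to itself, and these count toward $h_1$ and $h_R$. In all other rounds it keeps everything free of charge. Every algorithm that passes its whole working array through an all-to-all at the start and at the end is bracketed. In a balanced all-to-all, the self block is only a $1/p$ fraction of the charge.

Over $\C$, the model also covers nonlinear algorithms whose message pattern is fixed, and whose local maps are complex differentiable, near some input. Replace each local map by its derivative there. By the chain rule, the result is a linear algorithm for $\Omega_N$ with the same pattern.

\begin{theorem}[Main result]\label{thm:main}
Let $2\le p\le\sqrt N$. Every linear algorithm that computes the in-order DFT exactly satisfies the following bounds, with absolute implied constants.
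\begin{enumerate}
\item[(a)] If $R\le2$, then $H\ge\bigl(4-O(p^{-1/2})\bigr)n$.
\item[(b)] If it is bracketed, then $H\ge\bigl(3-O(p^{-1})\bigr)n$.
\item[(c)] If it is bracketed, $N$ is prime, and $\F=\C$, then $H\ge\bigl(4-O(p^{-1/2})\bigr)n$.
\item[(d)] In every case, $H\ge\bigl(2-O(p^{-2/3})\bigr)n$.
\end{enumerate}
If $p^2\mid N$, a bracketed three-round algorithm has $H=3n$. If $\F=\C$, then for every $N$ a bracketed two-round algorithm has $H<4n+2p$.
\end{theorem}

\paragraph{Scope of optimality.}
Parts (a), (b), and (d) hold for every length and every field in which the transform is defined. Parts (a) and (d) do not assume bracketing, and parts (b)--(d) allow any number of rounds. Table~\ref{tab:main} shows where the bounds meet.

\begin{table}[ht]
\centering
\caption{Leading constant of $H/n$ for exact linear in-order algorithms over $\C$, as $p\to\infty$ with $p=o(\sqrt N)$.}\label{tab:main}
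\begin{tabular}{llcc}
\toprule
Algorithms & Length & Lower bound & Upper bound\\
\midrule
Two rounds & any & $4$ & $4$\\
Bracketed, any number of rounds & $p^2\mid N$ & $3$ & $3$\\
Bracketed, any number of rounds & prime & $4$ & $4$\\
All linear algorithms & $p^2\mid N$ & $2$ & $3$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:rank} gives the rank bounds, Section~\ref{sec:cuts} relates rank to communication, and Section~\ref{sec:analysis} combines them.

\section{Rank of the DFT Between Block Subspaces}\label{sec:rank}

In this section, the \emph{blocks} may be any partition of $[N]$ into intervals of length at most $n$, for any $n\ge1$.

\subsection{Block Subspaces}

A \emph{block subspace} of $\F^N$ is a direct sum $\cA=\bigoplus_q\cA_q$, where $\cA_q$ is an arbitrary space of vectors supported on block $q$. Imposing $c$ linear conditions, each involving only one block, leaves a block subspace and lowers the dimension by at most $c$.

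For subspaces $\cA$ and $\cB$, let $\rk(\cB,\cA)$ be the rank of the form $(w,x)\mapsto w^T\Omega_Nx$ on $\cB\times\cA$. Thus
\begin{equation}\label{eq:kernel}
\rk(\cB,\cA)=\dim\cA-\dim\cU,\qquad
\cU=\{x\in\cA:w^T\Omega_Nx=0\text{ for all }w\in\cB\}.
\end{equation}
A block subspace contains block subspaces of every smaller dimension, and passing to them cannot increase the rank.

\subsection{A Cyclic Root Count}

We count the roots of a folded Wronskian, following Guruswami and Kopparty~\cite{GK,FG}. Their degree bound is too weak here, because the polynomials have degree up to $N-1$ and there are only $N$ evaluation points. We use the block structure of $\cA$ to shorten the Wronskian, and we average over the places where the cycle of exponents can be cut.

\begin{lemma}[Root count]\label{lem:root}
Let $\cA$ and $\cB$ be block subspaces of dimensions $a\ge1$ and $b$. Put $\rho=\rk(\cB,\cA)$, $s=a-\rho$, and $\nu=n-1$. Then
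\begin{equation}\label{eq:root}
(s-\nu)\,b\le s\left(\frac{\rho N}{a}+\nu\right).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $s>\nu$. Identify $x$ with $x(z)=\sum_jx_jz^j$ modulo $z^N-1$, so that $(\Omega_Nx)_k=x(\omega^k)$.

Gaussian elimination inside each block gives a basis $g_1,\dots,g_a$ of $\cA$ with degrees $D_1<\dots<D_a<N$, such that all exponents of $g_i$ lie in $[D_i-\nu,D_i]$. Extend the list by
\[
g_{i+a}=z^Ng_i,\qquad D_{i+a}=D_i+N.
\]
Fix $t\in[a]$. Reduction modulo $z^N-1$ maps the span of $g_{t+1},\dots,g_{t+a}$ isomorphically onto $\cA$. Let $\cU_t$ be the preimage in this span of the space $\cU$ in~\eqref{eq:kernel}. For a basis $f_1,\dots,f_s$ of $\cU_t$, define
\[
W(z)=\det\bigl(f_i(\omega^\ell z)\bigr)_{\ell\in[s],\ 1\le i\le s}.
\]
A change of basis multiplies $W$ by a nonzero constant.

\emph{Range of exponents.}
Eliminating from the last $g$-coordinate gives a basis with increasing degrees, all among $D_{t+1},\dots,D_{t+a}$. For this basis, $\deg f_i\le D_{t+\rho+i}$. Since $D_{t+a}-D_{t+1}<N$, the elements $\omega^{\deg f_i}$ are distinct. The coefficient of $z^{\sum_i\deg f_i}$ in $W$ is a nonzero multiple of their Vandermonde determinant. Hence $W\ne0$ and $\deg W\le\sum_iD_{t+\rho+i}$.

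Eliminating from the first $g$-coordinate gives another basis, whose $i$th member lies in the span of $g_{t+i},\dots,g_{t+a}$. Hence every exponent of $W$ is at least $\sum_i(D_{t+i}-\nu)$. The number of nonzero roots of $W$, with multiplicity, is therefore at most
\begin{equation}\label{eq:span}
s\nu+\sum_{i=1}^s(D_{t+\rho+i}-D_{t+i}).
\end{equation}

\emph{Forced roots.}
For $k\in[N]$, consider the cyclic window $\{k,\dots,k+s-1\}$ modulo $N$. Every $w\in\cB$ supported in this window is a linear relation among the rows of the matrix defining $W(\omega^k)$. The corank of that matrix is thus at least $\sum_q\dim\cB_q$, summed over the blocks inside the window.

The determinant of a polynomial matrix vanishes at a point to order at least its corank there. Each block lies inside at least $s-\nu$ of the $N$ windows. So $W$ has at least $(s-\nu)b$ nonzero roots with multiplicity.

\emph{Averaging.}
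It follows that $(s-\nu)b$ is at most~\eqref{eq:span} for every $t\in[a]$. For each $i\ge1$, the sum $\sum_{t\in[a]}(D_{t+i+1}-D_{t+i})$ telescopes to $N$. The average over $t$ of $D_{t+\rho+i}-D_{t+i}$ is therefore $\rho N/a$. This gives~\eqref{eq:root}.
\end{proof}

\begin{theorem}[Uncertainty principle for block subspaces]\label{thm:up}
Let $\cA$ and $\cB$ be block subspaces of dimensions $a$ and $b$.
\begin{enumerate}
\item[(i)] If $a,b\ge2n$, then $\rk(\cB,\cA)\ge1$.
\item[(ii)] If $b\le N/2$, then $\rk(\cB,\cA)\ge ab/N-2n$.
\item[(iii)] If $n=1$, then $\rk(\cB,\cA)\ge ab/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $a\ge1$ and use the notation of Lemma~\ref{lem:root}. If $\rho=0$, then~\eqref{eq:root} reads $ab\le\nu(a+b)$. This fails when $a,b\ge2n$, which proves (i).

Parts (ii) and (iii) are immediate if $s=0$. Otherwise,~\eqref{eq:root} rearranges to
\[
\rho\ge\frac{ab}{N}-\nu\left(\frac as\cdot\frac bN+\frac aN\right).
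\]
Taking $\nu=0$ gives (iii). For (ii), either $\rho\ge a/2\ge ab/N$, or $a/s<2$ and the factor in parentheses is at most $2$.
\end{proof}

The term $ab/N$ cannot be improved in general. If $d_1d_2\mid N$, the coordinate subspaces on the multiples of $d_1$ and of $d_2$ give rank exactly $N/(d_1d_2)=ab/N$.

\subsection{Two Cases of Nearly Full Rank}

The rank is much larger in two cases. They are proved in Appendices~\ref{app:intervals} and~\ref{app:prime}.

\begin{theorem}[Unions of intervals]\label{thm:intervals}
Let $J,T\subseteq[N]$ be disjoint unions of $\alpha$ and $\beta$ intervals, respectively. The submatrix of $\Omega_N$ with rows $T$ and columns $J$ has rank at least $\min(|J|,|T|)-\alpha\beta$.
\end{theorem}

\begin{theorem}[Prime lengths]\label{thm:prime}
If $N$ is prime and $\F=\C$, then all block subspaces $\cA,\cB$ satisfy
\[
\rk(\cB,\cA)\ge\min(\dim\cA,\dim\cB)-2\sqrt{nN}.
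\]
\end{theorem}

\section{From Communication to Rank}\label{sec:cuts}

We return to the blocks $I_q$ and to $n=\lceil N/p\rceil$.

\subsection{Ordinary Cuts}

We first record the standard cut argument, which holds under any ownership.

\begin{lemma}[Cut bound]\label{lem:cut}
The number of items sent from $S$ to $\bar S$ is at least the rank of the submatrix of $\Omega_N$ whose columns are the inputs of $S$ and whose rows are the outputs of $\bar S$.
\end{lemma}

\begin{proof}
Set the inputs of $\bar S$ to zero. The outputs of $\bar S$ are then linear functions of the items that cross from $S$.
\end{proof}

In a one-round algorithm, the inputs of $q$ reach processor $0$ only through direct messages. The submatrix with rows $I_0$ and columns $I_q$ is a Vandermonde matrix of rank $|I_q|$. Summing over $q\ne0$ gives the elementary bound
\begin{equation}\label{eq:one}
H\ge N-n\ge(p-2)n\qquad\text{if }R=1.
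\end{equation}

\subsection{Silencing and Ignoring Messages}

An input $x$ \emph{silences} an item if the item has value zero on $x$. Silencing a first-round item is one linear condition on the sender's block of $x$.

Dually, write each output as the fixed linear combination that its owner forms at the end. A vector $w$ \emph{ignores} a last-round item if that item has coefficient zero in the resulting expression for $w^Ty$. This is one linear condition on the receiver's block of $w$.

\begin{lemma}[Two-round cut]\label{lem:two}
Consider a two-round in-order algorithm and sets $Q\subseteq S$ and $Q'\subseteq\bar S$. Let $c_1$ count the first-round items from $Q$ to $\bar S$, and let $c_2$ count the second-round items from $S$ to $Q'$. Then
\[
c_1>|I_Q|-2n\qquad\text{or}\qquad c_2>|I_{Q'}|-2n.
\]
\end{lemma}

\begin{proof}
Let $\cA$ consist of the inputs supported on $I_Q$ that silence the $c_1$ items. Let $\cB$ consist of the vectors supported on $I_{Q'}$ that ignore the $c_2$ items. If the conclusion fails, both are block subspaces of dimension at least $2n$.

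For $x\in\cA$, the processors in $\bar S$ have zero inputs and receive only zeros in round $1$. They therefore send only zeros in round $2$. The only possibly nonzero values held by $Q'$ are its second-round items from $S$, and every $w\in\cB$ ignores these. Thus $\rk(\cB,\cA)=0$, contradicting Theorem~\ref{thm:up}(i).
\end{proof}

\begin{lemma}[Bracketed cut]\label{lem:bracket}
Consider a bracketed in-order algorithm with $R\ge2$, and let $\hmid=H-h_1-h_R$. Then $h_1,h_R\ge n$. Moreover, for every integer $1\le t\le p-1$, there are block subspaces $\cA,\cB$ with
\[
\dim\cA\ge N-(p-t)h_1,\qquad
\dim\cB\ge N-th_R,\qquad
\rk(\cB,\cA)\le\frac{t(p-t)}{p-1}\,\hmid.
\]
\end{lemma}

\begin{proof}
The items of round $1$ determine the output, and so do the items of round $R$. Since $\Omega_N$ is invertible, $ph_1\ge N$ and $ph_R\ge N$. Hence $h_1,h_R\ge n$.

At most $p\hmid$ items are sent in rounds $2,\dots,R-1$. For a uniformly random set $S$ of $t$ processors, each passes from $S$ to $\bar S$ with probability $t(p-t)/(p(p-1))$. Fix $S$ so that the number $c$ of these crossing items is at most $t(p-t)\hmid/(p-1)$.

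Let $\cA$ consist of the inputs that silence all first-round items addressed to $\bar S$. Let $\cB$ consist of the vectors that ignore all last-round items sent by $S$. Self-addressed items are included in both cases. There are at most $(p-t)h_1$ and $th_R$ conditions, respectively.

Suppose that $x\in\cA$ also silences the $c$ crossing items. After round $1$, the processors in $\bar S$ hold only zeros. By induction, this remains true through round $R-1$, so they send only zeros in round $R$. Every output is a combination of last-round items alone. Hence $w^T\Omega_Nx=0$ for all $w\in\cB$, and $\rk(\cB,\cA)\le c$ by~\eqref{eq:kernel}.
\end{proof}

\section{Analysis and Optimality}\label{sec:analysis}

\subsection{Upper Bounds}

When $p^2\mid N$, the classical algorithm redistributes from blocks to cyclic ownership, runs the one-exchange cyclic FFT~\cite{IB,KB}, and redistributes back. In each round, every ordered pair of processors, including a processor and itself, carries $N/p^2$ items. This is a bracketed algorithm with $H=3n$.

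The two-round algorithm combines Bluestein's identity~\cite{Bluestein} with the embedding of a one-dimensional convolution in two dimensions~\cite{AB}. We include it to show that the lower bounds are tight.

\begin{proposition}[Two-round algorithm]\label{prop:upper}
Let $L=p\lceil2n/p\rceil$, and suppose that $\F$ contains an element $\zeta$ of order $L$. The in-order DFT has a bracketed two-round algorithm with $h_1=h_2=L<2n+p$.
\end{proposition}

\begin{proof}
Put $\chi(e)=\omega^{e(e-1)/2}$, so that $\omega^{jk}=\chi(j+k)/(\chi(j)\chi(k))$. Pad $x$ with zeros to length $pn$. For $\sigma\in[2p-1]$, Fourier inversion gives constants $G_\sigma[f]$ with
\[
\chi(\sigma n+e)=\sum_{f\in[L]}G_\sigma[f]\,\zeta^{fe}\qquad(e\in[L]).
\]
Compute, in this order,
\begin{align*}
u_q[f]&=\sum_{a\in[n]}\zeta^{fa}\,\frac{x_{qn+a}}{\chi(qn+a)},\\
v_{q'}[f]&=\sum_{q\in[p]}G_{q+q'}[f]\,u_q[f],\\
y_{q'n+c}&=\frac1{\chi(q'n+c)}\sum_{f\in[L]}\zeta^{fc}\,v_{q'}[f].
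\end{align*}
Since $a+c<L$, substitution shows that $x_j$ enters $y_k$ with coefficient $\omega^{jk}$. The first line is local to $q$, and the third is local to $q'$. Assign $L/p$ frequencies $f$ to each processor. Round $1$ delivers every $u_q[f]$ to the owner of $f$, which evaluates the second line. Round $2$ delivers every $v_{q'}[f]$ to $q'$.
\end{proof}

Each processor performs two length-$L$ transforms and $L/p$ Hankel products of order $p$. Over $\C$, with the constants precomputed, this takes $O(n\log N)$ operations.

\subsection{Lower Bounds and Exact Scope}

In proving Theorem~\ref{thm:main}(a)--(d), we may assume that $p$ exceeds any fixed constant. By~\eqref{eq:one}, we may also assume that at least two rounds carry messages.

\begin{proposition}[Two-round tradeoff]\label{prop:two}
Let $m=\lfloor\sqrt p\rfloor\ge4$. If a two-round in-order algorithm has $0<h_1,h_2\le(m-3)n/4$, then
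\[
\frac n{h_1}+\frac n{h_2}\le\frac{m+9}{m-3}.
\]
Consequently, every two-round in-order algorithm has $H\ge(4-O(p^{-1/2}))n$.
\end{proposition}

\begin{proof}
Choose disjoint sets $Q,Q'$ of $m$ processors uniformly at random. Let $d_r$ count the round-$r$ items from $Q$ to $Q'$. Its expectation is at most $h_rm^2/(p-1)\le2h_r$. We can therefore fix $Q,Q'$ with $d_1/h_1+d_2/h_2\le4$.

Call the other processors \emph{relays}. For a relay $g$, let $u_g$ count its first-round items from $Q$, and let $v_g$ count its second-round items to $Q'$. Write $u(\cdot)$ and $v(\cdot)$ for sums over sets of relays. The totals are at most $mh_1$ and $mh_2$, and each $v_g\le h_2$.

Order the relays by increasing $v_g/u_g$, placing those with $u_g=0$ last. If $G$ is a prefix and $G'$ is the remaining set of relays, then $u(G')v(G)\le u(G)v(G')$. With $X=u(G')/(mh_1)$ and $Y=v(G)/(mh_2)$, this gives $XY\le(1-X)(1-Y)$. That is,
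\begin{equation}\label{eq:prefix}
\frac{u(G')}{mh_1}+\frac{v(G)}{mh_2}\le1.
\end{equation}

Take the longest prefix with $v(G)\le(m-3)n-4h_2$; the empty prefix qualifies. Apply Lemma~\ref{lem:two} to $S=Q\cup G$. By~\eqref{eq:size},
\[
c_2=d_2+v(G)\le(m-3)n\le|I_{Q'}|-2n.
\]
Hence $c_1=d_1+u(G')>(m-3)n$, and so
\[
u(G')>(m-3)n-4h_1\ge0.
\]
In particular, $G'$ is nonempty. Maximality of $G$ now gives $v(G)>(m-3)n-5h_2$. Substituting these two bounds into~\eqref{eq:prefix} proves the tradeoff.

For the consequence, assume $m\ge19$ and $H\le4n$. The tradeoff then applies, and $1/h_1+1/h_2\ge4/H$ gives $H\ge4n(m-3)/(m+9)$.
\end{proof}

\begin{proposition}[Three transposes]\label{prop:three}
Every bracketed in-order algorithm has $H\ge3n-O(n/p)$.
\end{proposition}

\begin{proof}
Assume $H\le3n$. Since $h_1,h_R\ge n$, the numbers
\[
\xi=2-h_1/n,\qquad\eta=2-h_R/n
\]
lie in $[0,1]$. Apply Lemma~\ref{lem:bracket} with $t=\lfloor p/2\rfloor$. Using $pn-n\le N\le pn$, we obtain
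\[
\dim\cA\ge\xi N/2-2n,\qquad\dim\cB\ge\eta N/2-2n.
\]
If necessary, shrink $\cB$ to dimension $\lfloor N/2\rfloor$, which preserves the second bound. Theorem~\ref{thm:up}(ii) gives
\[
\frac{\xi\eta N}{4}-O(n)\le\rk(\cB,\cA)\le\frac{p^2}{4(p-1)}\,\hmid.
\]
Thus $\hmid\ge\xi\eta n-O(n/p)$, and
\[
H\ge(4-\xi-\eta+\xi\eta)n-O(n/p)
=\bigl(3+(1-\xi)(1-\eta)\bigr)n-O(n/p).\qedhere
\]
\end{proof}

\begin{proposition}[Four transposes for prime lengths]\label{prop:four}
If $N$ is prime and $\F=\C$, every bracketed in-order algorithm has $H\ge4n-O(n/\sqrt p)$.
\end{proposition}

\begin{proof}
Assume $H\le4n$. Put $\gamma=h_1/(h_1+h_R)\in[1/4,3/4]$, and apply Lemma~\ref{lem:bracket} with $t=\lfloor\gamma p\rfloor$. Both subspaces have dimension at least
\[
N-\gamma(1-\gamma)p(h_1+h_R)-O(n).
\]
The rank between them is at most $\gamma(1-\gamma)p\hmid+O(n)$. By Theorem~\ref{thm:prime},
\[
N\le\gamma(1-\gamma)pH+O(\sqrt{nN})\le pH/4+O(n\sqrt p).\qedhere
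\]
\end{proof}

\begin{proposition}[Volume without bracketing]\label{prop:volume}
Every in-order algorithm has $\mu\ge2N-O(N/p+N^{2/3})$. Consequently, $H\ge(2-O(p^{-2/3}))n$.
\end{proposition}

\begin{proof}
Put $\kappa=\lceil p/N^{1/3}\rceil$. Divide the processors into $g=\lceil p/\kappa\rceil$ consecutive groups, all of size $\kappa$ except possibly the last. Then $2\le g\le N^{1/3}+1$ and $N/g\le\kappa n=O(N/p+N^{2/3})$.

Let $S$ be the union of $\lfloor g/2\rfloor$ random groups. The sets $I_S$ and $I_{\bar S}$ consist of $\lfloor g/2\rfloor$ and $\lceil g/2\rceil$ intervals. Each has size at least $(\lfloor g/2\rfloor-1)\kappa n\ge N/2-3\kappa n/2$. By Lemma~\ref{lem:cut} and Theorem~\ref{thm:intervals}, at least $N/2-3\kappa n/2-g^2/4$ items pass from $S$ to $\bar S$.

Any given item does so with probability at most $g/(4(g-1))$. Therefore
\[
\mu\ge(1-1/g)(2N-6\kappa n-g^2)=2N-O(N/p+N^{2/3}).
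\]
The bound on $H$ follows from $\mu\le pH$ and $N\ge p^2$.
\end{proof}

Together with the upper bounds, Propositions~\ref{prop:two}--\ref{prop:volume} prove Theorem~\ref{thm:main}. We next apply the same tools to the two qualifications made in~\cite{PACO}.

\begin{proposition}[Slab ownership]\label{prop:slab}
The following statements concern exact linear algorithms with any number of rounds.
\begin{enumerate}
\item[(i)] If every processor owns exactly $N/p$ inputs and $N/p$ outputs, in any arrangement, then $\mu\ge N(1-1/p)$.
\item[(ii)] Let $N=N_1N_2$, where $p,N_1,N_2$ are powers of two and $p\le N_1,N_2$. Suppose that both $x_j$ and $y_j$ are owned by processor $\lfloor(j\bmod N_2)p/N_2\rfloor$. Then
\[
\mu\ge\left(2-\frac{p^2N_1}{N_2}\right)N\left(1-\frac1p\right).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take $\bar S=\{q\}$ in Lemma~\ref{lem:cut}. By Theorem~\ref{thm:up}(iii), processor $q$ receives at least $(N/p)(1-1/p)$ items.

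For (ii), take a random set $S$ of $p/2$ processors. Each side owns $N/2$ indices, arranged in $pN_1/2$ intervals. By Lemma~\ref{lem:cut} and Theorem~\ref{thm:intervals}, at least $N/2-p^2N_1^2/4$ items pass from $S$ to $\bar S$. Each item does so with probability $p/(4(p-1))$.
\end{proof}

By (i), PACO's volume is optimal among all linear algorithms and all balanced ownerships. The contract in (ii) restores PACO's input ownership. If $N_2/(p^2N_1)\to\infty$, the optimal volume is $(2-o(1))N(1-1/p)$, attained by PACO followed by a second redistribution. If $N_2\le N_1$, no second exchange is needed. In that case the owner of $y_k$ depends only on $k\bmod N_1$, so the single exchange can route each second-stage transform to its final owner.

\subsection{Related Work}

The four-step and six-step organizations are described in~\cite{Bailey,VanLoan}. Exact one-exchange algorithms~\cite{IB,KB,PACO} use cyclic or block-cyclic ownership. Li, Wang, and Yang~\cite{LWY} show that a two-pass network with one link between each pair of local maps must group its indices by residue classes. The algorithms of~\cite{EMT,SOI} keep natural order and use one main exchange, at a tunable loss of accuracy.

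Scquizzato and Silvestri~\cite{SS} and Bilardi, Scquizzato, and Silvestri~\cite{BSS} determine the BSP complexity of the FFT graph up to constant factors, without recomputation. Their bounds extend beyond $p\le\sqrt N$, but they concern that graph. Independence from the graph has become more relevant since the recent announcement of exact DFT algorithms with $o(N\log N)$ operations~\cite{OpenAI}.

The folded Wronskian was used by Forbes and Shpilka~\cite{FS} and analyzed with multiplicities by Guruswami and Kopparty~\cite{GK}. Forbes and Guruswami~\cite{FG} built dimension expanders from it, and their construction is the closest precedent for Theorem~\ref{thm:up}(i). Lemma~\ref{lem:root} adds windows that span many blocks and the cyclic average of the degree bound. Theorem~\ref{thm:up}(iii) is the familiar rank form of the discrete uncertainty principle~\cite{DS}.

Theorem~\ref{thm:prime} is an approximate extension of Chebotar\"ev's theorem from sets of coordinates to block subspaces. Its reduction modulo a prime above $N$ follows the idea in Frenkel's proof~\cite{Frenkel}. The stabilizing chain in the proof of Theorem~\ref{thm:intervals} is in the style of Shidlovskii's zero lemma~\cite{Shidlovskii}.

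\subsection{Discussion: Order, Rounds, and Exactness}

For large $p$ with $p^2\mid N$, saving one of the three rounds raises the cost from $3n$ to about $4n$. Saving a second raises it to $(p-1)n$. Only in the first of these steps does the cost grow by a bounded factor.

The results also supply the exact side of the comparison in~\cite{EMT}. Relative to one transpose, exactness costs an asymptotic factor of at least two for every linear in-order algorithm, and at least three for every bracketed one.

\subsection{Limitations}

Parts (b) and (c) of Theorem~\ref{thm:main} require bracketing. An unbracketed processor can keep its input and mix it into later messages, which Lemma~\ref{lem:bracket} does not cover. For such algorithms and $p^2\mid N$, the optimal constant remains between $2$ and $3$.

The bounds concern a single transform. With $p$ independent transforms, each processor can gather one, at cost $2n$ per transform. Parts (a)--(c) therefore do not extend to such batches. Finally, items are whole field elements. Over $\C$, we do not cover messages that use conjugation or separate real and imaginary parts.

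\subsection{Conclusion}

Contiguous blocks admit no large local subspaces that the DFT keeps apart. For exact linear algorithms, this fixes the leading constant of the two-round in-order problem at four. When $p^2\mid N$, it also makes three transposes asymptotically optimal among bracketed algorithms. Whether retaining local data can bring the cost below three transposes remains open.

\begin{thebibliography}{99}
\bibitem{AB} R. C. Agarwal and C. S. Burrus. Fast one-dimensional digital convolution by multidimensional techniques. \emph{IEEE Trans. Acoust. Speech Signal Process.} 22(1):1--10, 1974.
\bibitem{Bailey} D. H. Bailey. FFTs in external or hierarchical memory. \emph{J. Supercomputing} 4:23--35, 1990.
\bibitem{BSS} G. Bilardi, M. Scquizzato, and F. Silvestri. A lower bound technique for communication in BSP. \emph{ACM Trans. Parallel Comput.} 4(3), 2018. arXiv:1707.02229.
\bibitem{Bluestein} L. I. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. \emph{IEEE Trans. Audio Electroacoust.} 18(4):451--455, 1970.
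\bibitem{DS} D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49(3):906--931, 1989.
\bibitem{EMT} A. Edelman, P. McCorquodale, and S. Toledo. The future fast Fourier transform? \emph{SIAM J. Sci. Comput.} 20(3):1094--1114, 1999.
\bibitem{FG} M. A. Forbes and V. Guruswami. Dimension expanders via rank condensers. In \emph{APPROX/RANDOM}, 2015. arXiv:1411.7455.
\bibitem{FS} M. A. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. In \emph{STOC}, 2012.
\bibitem{Frenkel} P. E. Frenkel. Simple proof of Chebotarev's theorem on roots of unity. arXiv:math/0312398.
\bibitem{PACO} S. Guo, W. Gao, and Y. Tang. PACO: A fully cache-oblivious parallel FFT with one global redistribution. arXiv:2609.06449, 2026.
\bibitem{GK} V. Guruswami and S. Kopparty. Explicit subspace designs. \emph{Combinatorica} 36:161--185, 2016.
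\bibitem{IB} M. A. Inda and R. H. Bisseling. A simple and efficient parallel FFT algorithm using the BSP model. \emph{Parallel Computing} 27:1847--1878, 2001.
\bibitem{KB} T. Koopman and R. H. Bisseling. Minimizing communication in the multidimensional FFT. \emph{SIAM J. Sci. Comput.} 45(6), 2023. arXiv:2203.11795.
\bibitem{LWY} Y. Li, J. Wang, and C. Yang. Minimum central twiddle dictionaries for vector and streaming NTTs. arXiv:2612.40350.
\bibitem{OpenAI} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, 2026.
\bibitem{SS} M. Scquizzato and F. Silvestri. Communication lower bounds for distributed-memory computations. In \emph{STACS}, 2014. arXiv:1307.1805.
\bibitem{Shidlovskii} A. B. Shidlovskii. \emph{Transcendental Numbers}. De Gruyter, 1989.
\bibitem{SOI} P. T. P. Tang, J. Park, D. Kim, and V. Petrov. A framework for low-communication 1-D FFT. In \emph{SC}, 2012.
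\bibitem{VanLoan} C. Van Loan. \emph{Computational Frameworks for the Fast Fourier Transform}. SIAM, 1992.
\end{thebibliography}

\appendix

\section{Unions of Intervals: Deferred Proof}\label{app:intervals}

We show that a large kernel would generate a space invariant under $z\mapsto\omega z$, and that such a space forces too many roots on a determinant.

\begin{proof}[Proof of Theorem~\ref{thm:intervals}]
Since $\Omega_N$ is symmetric, we may assume $|J|\le|T|$. Let $J_1,\dots,J_\alpha$ be the intervals of $J$. Identify a vector $x$ supported on $J$ with
\[
\mathbf f=(f_1,\dots,f_\alpha)\in\F(z)^\alpha,\qquad f_l=\sum_{j\in J_l}x_jz^j.
\]
For $e\ge0$, let $\cU_e$ be the $\F$-space of such vectors satisfying
\[
\sum_lf_l(\omega^k)=0\qquad\text{for all }k\in T+\{0,\dots,e\}.
\]
Then $\cU_0$ is the kernel of the submatrix. Each increment of $e$ adds at most $\beta$ conditions.

Suppose that $\dim\cU_0>\alpha\beta$, so that $\cU_\alpha\ne0$. Let $\cL_e$ be the span of $\cU_e$ over $\F(z)$. The chain $\cL_0\supseteq\dots\supseteq\cL_\alpha$ has $\alpha+1$ members, with dimensions between $1$ and $\alpha$. Hence $\cL_e=\cL_{e+1}$ for some $e<\alpha$. Call this nonzero space $\cL$.

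The substitution $\tau:z\mapsto\omega z$ maps $\cU_{e+1}$ into $\cU_e$, so $\tau\cL\subseteq\cL$. For $\mathbf f\in\cU_e$ and $j\in J_l$, it follows that
\[
\frac1N\sum_{t\in[N]}\omega^{-jt}\,\tau^t\mathbf f=x_jz^j\mathbf e_l\in\cL,
\]
where $\mathbf e_l$ is the $l$th unit vector. Thus $\cL$ is the full coordinate space on the set $\Lambda$ of coordinates in which some member of $\cU_e$ is nonzero.

Choose a basis of $\cL$ from $\cU_e$, and let $\Delta(z)\ne0$ be its determinant on the coordinates in $\Lambda$. All exponents of $\Delta$ lie between $\sum_{l\in\Lambda}\min J_l$ and $\sum_{l\in\Lambda}\max J_l$. So $\Delta$ has at most $\sum_{l\in\Lambda}(|J_l|-1)<|J|$ nonzero roots.

At $z=\omega^k$ with $k\in T$, however, every basis vector has coordinate sum zero. This gives $|T|\ge|J|$ distinct nonzero roots, a contradiction. Hence $\dim\cU_0\le\alpha\beta$.
\end{proof}

\section{Prime Lengths: Deferred Proof}\label{app:prime}

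Throughout this appendix, $N$ is prime, and orthogonality refers to the form $w^Tx$. We reduce the problem to characteristic $N$, where the graph of the DFT splits into two spaces of low-degree polynomials.

\subsection{Polynomials in Characteristic $N$}

Let $K$ be a field of characteristic $N$. For $0\le e\le N$, let $\cP_e\subseteq K^N$ consist of the vectors $(f(j))_{j\in[N]}$ with $f\in K[z]$ and $\deg f<e$. Then $\dim\cP_e=e$. Since $\sum_{j\in[N]}j^i=0$ in $K$ for $0\le i\le N-2$, we have $\cP_e^\perp=\cP_{N-e}$.

\begin{lemma}[Additive root count]\label{lem:additive}
If $\mathcal C\subseteq K^N$ is a block subspace of dimension $e$, then $\dim(\cP_e\cap\mathcal C^\perp)\le\sqrt{nN}$.
\end{lemma}

\begin{proof}
Let $s$ be this dimension; we may assume $s\ge n$. Choose a basis of monic polynomials $f_1,\dots,f_s$ with distinct degrees $d_i<e$. With $\nabla f(z)=f(z+1)-f(z)$, row operations give
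\[
W(z):=\det\bigl(f_i(z+\ell)\bigr)_{\ell\in[s],\,i}
=\det\bigl(\nabla^\ell f_i(z)\bigr)_{\ell\in[s],\,i}.
\]
Hence $\deg W\le D:=\sum_id_i-\binom s2\le s(e-s)$. The coefficient of $z^D$ is
\[
\det\bigl(d_i(d_i-1)\cdots(d_i-\ell+1)\bigr)_{\ell\in[s],\,i}
=\prod_{i<i'}(d_{i'}-d_i).
\]
It is nonzero in $K$, because the $d_i$ are distinct elements of $[N]$.

As in Lemma~\ref{lem:root}, $W$ vanishes at $k\in[N]$ to order at least $\sum_q\dim\mathcal C_q$, summed over the blocks inside the cyclic window $\{k,\dots,k+s-1\}$. Summing over $k$ gives $(s-n+1)e\le s(e-s)$. Thus $s^2\le(n-1)e\le nN$.
\end{proof}

\subsection{Reduction of the Fourier Matrix}

Extend the $N$-adic valuation of $\mathbb Q$ to a valuation $v$ of $\C$. Let $\mathcal O$ be its valuation ring and $K$ its residue field, which has characteristic $N$.

For a subspace $\mathcal E\subseteq\C^m$, let $\overline{\mathcal E}$ be the image of $\mathcal E\cap\mathcal O^m$ in $K^m$. Normalize a basis matrix of $\mathcal E$ at a maximal minor of least valuation. By Cramer's rule, the result has entries in $\mathcal O$, and it contains an identity submatrix. Hence $\dim\overline{\mathcal E}=\dim\mathcal E$. Reduction also preserves orthogonality and takes block subspaces to block subspaces.

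The numbers $\omega^t-1$, for $0<t<N$, differ by unit factors of $\mathbb Z[\omega]$ and have product $\pm N$. They therefore have a common valuation $\lambda>0$, and $\omega$ reduces to $1$.

Let $P_{j,i}=\binom ji_\omega$ be the matrix of Gaussian binomial coefficients, for $i,j\in[N]$. It is unitriangular over $\mathbb Z[\omega]$, and it reduces to the matrix of ordinary binomial coefficients. Evaluating the standard identity
\[
z^j=\sum_{i=0}^j\binom ji_\omega\prod_{t=0}^{i-1}(z-\omega^t)
\]
at $z=\omega^k$ gives
\begin{equation}\label{eq:ldl}
\Omega_N=P\operatorname{diag}(\delta_i)P^T,\qquad
\delta_i=\omega^{i(i-1)/2}\prod_{t=1}^i(\omega^t-1),\qquad v(\delta_i)=i\lambda.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:prime}]
After shrinking one subspace, assume $\dim\cA=\dim\cB=d$. Let $\cU$ be the kernel in~\eqref{eq:kernel}. Choose $\theta$ with $\theta^2=(\omega-1)^{2d-1}$, so that $v(\theta)=(d-\frac12)\lambda$. Put
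\[
\Gamma=\{(x,\theta^{-1}\Omega_Nx):x\in\cU\}\subseteq\cA\oplus\cB^\perp.
\]
For $(x,y)\in\Gamma\cap\mathcal O^{2N}$, equation~\eqref{eq:ldl} gives
\[
(P^{-1}y)_i=\theta^{-1}\delta_i\,(P^Tx)_i,
\]
and both $P^{-1}y$ and $P^Tx$ lie in $\mathcal O^N$. For $i<d$, the multiplier has negative valuation, so $(P^Tx)_i$ reduces to zero. For $i\ge d$, it has positive valuation, so $(P^{-1}y)_i$ reduces to zero.

The first $d$ columns of the reduction of $P$ span $\cP_d$. Hence $x$ reduces into $\cP_d^\perp=\cP_{N-d}$, and $y$ reduces into $\cP_d$. Therefore
\[
\overline\Gamma\subseteq
\Bigl(\cP_{N-d}\cap\bigl(\overline{\cA^\perp}\bigr)^\perp\Bigr)
\oplus
\Bigl(\cP_d\cap\overline{\cB}^{\,\perp}\Bigr).
\]
The block subspaces $\overline{\cA^\perp}$ and $\overline{\cB}$ have dimensions $N-d$ and $d$. By Lemma~\ref{lem:additive}, each summand has dimension at most $\sqrt{nN}$. Thus $\dim\cU=\dim\overline\Gamma\le2\sqrt{nN}$, and~\eqref{eq:kernel} completes the proof.
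\end{proof}

\end{document}
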